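# In Which Scale Are First-Differences Randomly Assigned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common argument for first-difference regressions is that the treatment change is as good as random. That change can be measured in levels, in logs, or in other scales. For a bounded treatment $D$, we show that if it is random for an interval of Box-Cox exponents, or in $\log(1+D)$ or $\operatorname{asinh}(D)$ for an interval of units of measurement, then switchers' entire treatment paths are random. No finite list of scales has this implication. Yet if small changes are rare, three scales, such as $D$, $\log D$ and $\log(1+D)$, identify each period's average effect in a linear model with heterogeneous effects, through a regression weighted by $1/(\Delta D)^2$. No pair of scales has that property.

## 1 Introduction

Suppose that a researcher observes an outcome $Y_t$ and a treatment $D_t$ at two dates, and regresses $\Delta Y$ on $\Delta D$. Argañaraz, de Chaisemartin and Lei (2024), hereafter ACL, show that when effects vary over time, this first-difference (FD) regression can be biased even if $\Delta D$ is randomly assigned. They also consider random assignment of the path $(D_1,D_2)$, and random assignment of $D_2$ given $D_1$. Those two assumptions are unaffected if one replaces the treatment by an increasing transformation $\varphi(D_t)$, which we call a scale. Random assignment of the first-difference is affected. In this paper, we ask when first-differences can be random in several scales, and what one learns if they are.

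To see the issue, suppose for a moment that
$$D_t=A+e_t,$$
where $A$ is an endogenous unit effect and the shocks $(e_1,e_2)$ are randomly assigned. Then $\Delta D=\Delta e$ is random, but $\Delta\log D=\log(1+\Delta e/(A+e_1))$ depends on $A$. If instead $D_t=A\,e_t$, the opposite holds. Researchers seldom know in which scale the unit effect is additive. With $\log(1+D)$, they would even need to know in which units to measure $D$. They may therefore hope that their assumption does not hinge on those choices.

Our first result says exactly when this hope is justified. Call a unit a switcher if $D_1\neq D_2$, and a stayer otherwise. Take any analytic one-parameter family of scales ordered by concavity. Either first-differences are random only at isolated values of the parameter, or switchers' paths are randomly assigned. In the second case, first-differences are random in every scale. The result is sharp: with a continuous treatment, no finite list of scales implies that switchers' paths are random.

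Our second result is that identification requires much less. In ACL's linear model, suppose that the changes in $D$, $\log D$ and $\log(1+D)$ are each randomly assigned, and that small nonzero changes are rare. Then a regression of $\Delta Y$ on $D_1$ and $D_2$ among switchers, weighted by $1/(\Delta D)^2$, identifies the unweighted average effect in each period. Three is the smallest number of scales for which this is possible. For any two scales, there is a design without small changes in which no combination of the two average effects is identified.

Researchers who invoke random first-differences thus have a choice. They can explain why the assumption holds in the particular scales they use. Or they can claim that the scale is immaterial. Then they should defend random assignment of switchers' paths, run their balancing checks on $(D_1,D_2)$ among switchers, and leave stayers out of the estimation.

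### Numerical example

We give a population with six treatment paths in which all effects are positive, and first-differences are random in $D$, $\log D$ and $\log(1+D)$. The period-two effect is $1$. The FD coefficient is $-1.15$, and it becomes $-2.89$ when one controls linearly for $D_1$. The weighted regression recovers both average effects exactly.

### Related literature

Our question is modeled on that of Roth and Sant'Anna (2023), who characterize when parallel trends holds for all monotone transformations of the outcome. Chen and Roth (2024) show that effects on log-like transformations of an outcome with zeros depend on its units. A recent preprint (arXiv:2612.25411) studies difference-in-differences with an unknown Box-Cox transformation of the outcome. We transform the treatment instead, and we study a design-based assumption.

Huber (2026) gives structural models in which treatment changes are exogenous. The confounder enters his treatment equations additively, so the scale is taken as given, as it is in ACL. Dividing $\Delta Y$ by $\Delta D$ is familiar from Chamberlain (1982) and Graham and Powell (2012). The latter recover common time effects from stayers and near-stayers. Here stayers may be selected, and each unit's effect may change over time in its own way.

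Finally, we borrow from tomography. For shifted logarithms, a change of variables reduces our problem to determining a distribution from its linear projections (Cramér and Wold, 1936; Rényi, 1952; Heppes, 1956). For other scales the projections are along curves. There we use a uniqueness theorem of Mazzucchelli, Salo and Tzou (2023), which extends Boman and Quinto (1987) and Homan and Zhou (2017). We show that its geometric hypothesis follows from ordering scales by their Arrow-Pratt index.

## 2 Set-up

**Data.** We observe $G$ i.i.d. copies of $(Y_1,Y_2,D_1,D_2)$, where $Y_t=Y_t(D_t)$ for potential outcomes $Y_t(d)$. We call $D=(D_1,D_2)$ the path, and its distribution the design. Let $M=1\{D_1\ne D_2\}$. The following assumption is maintained throughout.

**Assumption 1.** *$D_1$ and $D_2$ belong to a compact interval $I\subset[0,\infty)$, and $P(M=1)>0$.*

**Unobservables.** Random assignment means independence from some unobservables $\xi$. In Section 3, $\xi$ can be any random element, for instance the collection of all potential outcomes. In Section 4, we use ACL's model.

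**Assumption 2.** *$Y_t(d)=Y_t(0)+S_td$ for $t\in\{1,2\}$. With $U=Y_2(0)-Y_1(0)$, the vector $\xi=(U,S_1,S_2)'$ is integrable.*

The level $Y_1(0)$ is unrestricted. Under Assumption 2,
$$\Delta Y=r(D)'\xi,\qquad r(d)=(1,-d_1,d_2)'.\tag{1}$$

**Scales.** A scale is a $C^\infty$ function $\varphi$ with $\varphi'>0$ on an open interval containing $I$. Let $\Delta\varphi=\varphi(D_2)-\varphi(D_1)$. We say that *first-differences are random in $\varphi$* if
$$\Delta\varphi\perp\!\!\!\perp\xi.\tag{2}$$
With $\varphi(d)=d$, this is ACL's Assumption 3. When we impose (2) for several scales, we impose it for each separately. We never assume that the changes in different scales are jointly independent of $\xi$.

We say that *switchers' paths are random* if
$$(MD_1,MD_2)\perp\!\!\!\perp\xi.\tag{3}$$
Equivalently, $M\perp\!\!\!\perp\xi$ and $D\perp\!\!\!\perp\xi\mid M=1$. Stayers' treatment may depend arbitrarily on $\xi$. Without stayers, (3) is ACL's Assumption 4.

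## 3 First-differences are random only in isolated scales, unless switchers' paths are random.

**Families of scales.** We consider scales $\varphi_\theta$ indexed by $\theta$ in an open interval $\Theta$.

**Assumption 3.** *The map $(\theta,d)\mapsto\varphi_\theta(d)$ is real-analytic on an open set containing $\Theta\times I$. For some $\theta_0\in\Theta$, the function $\kappa(d)=\partial_\theta\log\varphi_\theta'(d)|_{\theta=\theta_0}$ is strictly monotone on $I$.*

Note that $-\kappa'$ is the derivative in $\theta$ of the Arrow-Pratt index $-\varphi_\theta''/\varphi_\theta'$. The second condition thus says that at $\theta_0$, raising $\theta$ changes the scale's concavity in the same direction throughout $I$.

**A uniqueness result.** The image of a signed measure $\mu$ by a function $b$ is the measure $A\mapsto\mu(b^{-1}(A))$.

**Lemma 1** (Mazzucchelli, Salo and Tzou, 2023, Theorem 1.8). *Let $X\subset\mathbb R^2$ be open, let $V$ be an open interval, and let $b$ be real-analytic on $X\times V$. Suppose that for each $\theta\in V$, the map $x\mapsto(b(x,\theta),\partial_\theta b(x,\theta))$ is injective on $X$ and has a nonsingular Jacobian. Let $\mu$ be a finite signed measure with compact support in $X$, let $(x^0,\theta_0)\in X\times V$, and let $s_0=b(x^0,\theta_0)$. Suppose that:*

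1. *near $x^0$, $\mu$ vanishes on one side of the curve $\{b(\cdot,\theta_0)=s_0\}$;*
2. *for all $\theta$ near $\theta_0$, the image of $\mu$ by $b(\cdot,\theta)$ vanishes on a fixed neighborhood of $s_0$.*

*Then $\mu$ vanishes near $x^0$.*

This is their theorem for curves in the plane. The hypothesis on $b$ gives their conditions (1.2)-(1.4). The image of $\mu$ is their transform, with weight $1/|\nabla_xb|$ on arc length.

**Theorem 1.** *If Assumption 3 holds, the following statements are equivalent.*

1. *The set of $\theta$ such that first-differences are random in $\varphi_\theta$ has an accumulation point in $\Theta$.*
2. *Switchers' paths are random.*
3. *First-differences are random in every scale.*

**Proof**

Every $\Delta\varphi$ is a function of $(MD_1,MD_2)$, so Point 2 implies Point 3, which implies Point 1.

Assume Point 1. Fix an event $B\in\sigma(\xi)$, and let
$$\mu(A)=P(D\in A,\,B)-P(D\in A)P(B),\qquad b(x,\theta)=\varphi_\theta(x_2)-\varphi_\theta(x_1).$$
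The measure $\mu$ is supported in $I^2$ and has total mass zero. As $B$ is arbitrary, Point 2 follows if we show that $\mu$ is supported on the diagonal.

For each integer $n\geq0$, the function $\theta\mapsto\int b(x,\theta)^n\mu(dx)$ is real-analytic on $\Theta$, because $I^2$ is compact. It vanishes whenever first-differences are random in $\varphi_\theta$, so it vanishes identically. By Weierstrass's approximation theorem,
$$\text{the image of }\mu\text{ by }b(\cdot,\theta)\text{ is zero for every }\theta\in\Theta.\tag{4}$$

Suppose that the support of $\mu$ meets $\{x_2>x_1\}$. Let $x^0$ maximize $b(\cdot,\theta_0)$ on that support, and let $s_0>0$ be the maximum. Write $\varphi=\varphi_{\theta_0}$. The set $\Gamma=\{x\in I^2:b(x,\theta_0)=s_0\}$ consists of the points
$$x(t)=\big(\varphi^{-1}(t),\varphi^{-1}(t+s_0)\big),$$
for $t$ in a compact interval. Let $\Psi_\theta=(b(\cdot,\theta),\partial_\theta b(\cdot,\theta))$. Direct computations give
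$$\det\nabla\Psi_{\theta_0}(x)=-\varphi'(x_1)\varphi'(x_2)\,[\kappa(x_2)-\kappa(x_1)],$$
$$\frac{d}{dt}\partial_\theta b(x(t),\theta_0)=\kappa(x_2(t))-\kappa(x_1(t)).$$
On $\Gamma$ we have $x_2>x_1$, so $\kappa(x_2)-\kappa(x_1)$ is nonzero and has a constant sign. Hence the map $(x,\theta)\mapsto(\Psi_\theta(x),\theta)$ is injective on the compact set $\Gamma\times\{\theta_0\}$, and is a local diffeomorphism at each of its points. It is therefore a diffeomorphism on some open neighborhood $X\times V$ of that set. Thus $b$ satisfies the hypothesis of Lemma 1 on $X\times V$.

By compactness, there is $\varepsilon>0$ such that $\{x\in I^2:|b(x,\theta_0)-s_0|\le\varepsilon\}\subset X$. Let $\tilde\mu$ be the restriction of $\mu$ to $\{b(\cdot,\theta_0)>s_0-\varepsilon\}$. It has compact support in $X$, and it vanishes on $\{b(\cdot,\theta_0)>s_0\}$. For $\theta$ near $\theta_0$, we have $|b(\cdot,\theta)-b(\cdot,\theta_0)|<\varepsilon/2$ on $I^2$. The images of $\tilde\mu$ and $\mu$ by $b(\cdot,\theta)$ then coincide on $(s_0-\varepsilon/2,\infty)$, where both are zero by (4).

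Lemma 1 implies that $\tilde\mu$, and therefore $\mu$, vanishes near $x^0$. This contradicts the fact that $x^0$ is in the support of $\mu$. Exchanging the two coordinates shows that the support does not meet $\{x_2<x_1\}$ either. **QED.**

**Corollary 1.** *Suppose that switchers' paths are not random.*

1. *Let $\varphi$ be non-affine and real-analytic, with $\varphi'>0$, on an open interval containing $[0,\infty)$. Then first-differences are random in $d\mapsto\varphi(\theta d)$ for at most finitely many $\theta$ in any bounded subset of $(0,\infty)$.*
2. *If $\min I>0$, first-differences are random in the Box-Cox scale $(d^\theta-1)/\theta$ for at most finitely many $\theta$ in any bounded interval.*

**Proof**

For Point 1, let $\varphi_\theta(d)=\int_0^d\varphi'(\theta y)\,dy$, with $\Theta=(-\varepsilon,\infty)$ and $\varepsilon>0$ small. For $\theta>0$, this is an affine transformation of $\varphi(\theta d)$. For $\theta_0>0$ we have $\kappa(d)=\rho(\theta_0d)/\theta_0$, where $\rho(y)=y\varphi''(y)/\varphi'(y)$. The function $\rho$ is analytic, vanishes at $0$, and is not identically zero. It is thus strictly monotone on some interval $[0,\eta]$, and Assumption 3 holds with $\theta_0=\eta/\max I$.

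For Point 2, Assumption 3 holds with $\Theta=\mathbb R$ and $\kappa(d)=\log d$. In both cases, the result follows from Theorem 1. **QED.**

**The assumption depends on the units of measurement.** Point 1 covers $\log(1+d)$ and $\operatorname{asinh}(d)$. A researcher who claims that $\Delta\log(1+D)$ is random whatever the units of $D$ is claiming (3). Without stayers, this is random assignment of paths, which ACL regard as implausible in their application.

The corollary also applies to ACL's diagnostic, independence between the first-difference and $D_1$. With $\xi=D_1$, (3) forces $D_1$ to be constant. So when the baseline treatment varies, that independence can hold only at isolated members of each family.

**Monotonicity of $\kappa$ cannot be dropped.** Let $m$ be the midpoint of $I$, and let $\varphi_\theta(d)=d+\theta(d-m)^3$ for $\theta>0$. The paths $(d_1,d_2)$ and $(2m-d_2,2m-d_1)$ have the same first-difference in all those scales. Selection between them is therefore unrestricted.

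**Under (3), stayers may be a bad control group.** Under (3) and Assumption 2, $E(\xi|D)=E(\xi)$ among switchers. If their paths are not concentrated on a line, regressing $\Delta Y$ on $r(D)$ among switchers identifies $E(S_1)$ and $E(S_2)$.

Including stayers can create a bias. Suppose that the treatment has no effect, and that $U=\pm1$ with equal probabilities. A random half of the units follow the path $(0,1)$. The others follow $(1,1)$ if $U=1$, and $(0,0)$ if $U=-1$. Then (3) holds, but ACL's regression controlling for $E(\Delta D|D_1)$ has a coefficient of $1$. Their conditional randomization assumption fails here, although first-differences are random in every scale.

**Finitely many scales do not imply (3).** The next result is a version of the fact that finite sums of superpositions with smooth inner functions are not dense among continuous functions (Vitushkin and Henkin, 1967). We prove it by constructing a common multiple of differential operators, in the spirit of Ore (1933).

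**Theorem 2.** *Let $\varphi_1,\dots,\varphi_K$ be any scales. Suppose that on some nonempty open set $O$, the design is bounded below by a positive multiple of Lebesgue measure. Then there is a distribution of $(D,\xi)$ with that design such that first-differences are random in each $\varphi_j$, but switchers' paths are not random.*

**Proof**

Shrinking $O$, we can assume that it does not meet the diagonal. Let
$$b_j(x)=\varphi_j(x_2)-\varphi_j(x_1),\qquad L_j=\varphi_j'(x_2)\partial_1+\varphi_j'(x_1)\partial_2.$$
The vector field $L_j$ has zero divergence, and $L_jb_j=0$. Integrating by parts, $\int F(b_j)L_ju\,dx=0$ for all smooth $F$ and all $u\in C_c^\infty(O)$. Hence the image of $(L_ju)\,dx$ by $b_j$ is zero.

We now find $u_1,\dots,u_K$ such that $L_1u_1=\dots=L_Ku_K\ne0$. Let $N=2K$, and consider operators $Q_j\psi=\sum_{|\alpha|\le N}\partial^\alpha(a_{j\alpha}\psi)$. By Leibniz's rule, there are smooth functions $c_{j\alpha\gamma}$ such that $L_j\partial^\alpha u=\sum_{|\gamma|\le N+1}\partial^\gamma(c_{j\alpha\gamma}u)$ for all $u$. Therefore,
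$$L_jQ_j\psi=\sum_{|\gamma|\le N+1}\partial^\gamma\Big(\psi\sum_{|\alpha|\le N} c_{j\alpha\gamma}a_{j\alpha}\Big).$$

Require that for each $\gamma$, the inner sum not depend on $j$. At each point, this is a homogeneous linear system with $(K-1)(N+2)(N+3)/2$ equations and $K(N+1)(N+2)/2$ unknowns $a_{j\alpha}$. There are more unknowns than equations. Near a point of $O$ where the system's rank is maximal, Cramer's rule gives a smooth nonzero solution.

Then some $Q_j$ is a nonzero operator. So is $L_jQ_j$, because principal symbols multiply and $L_j$ vanishes nowhere. Choose a test function $\psi$, supported near that point, such that $g=L_jQ_j\psi\neq0$. By construction, $g$ does not depend on $j$.

Let $w$ be the density of $g(x)\,dx$ with respect to the design. It is bounded, and $E(w(D)|\Delta\varphi_j)=0$ for every $j$. Let $\xi$ be binary, with $P(\xi=1|D)=1/2+w(D)/(2\|w\|_\infty)$. Then (2) holds for each $\varphi_j$. But (3) fails, because $w(D)\ne0$ for a positive share of switchers. **QED.**

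## 4 Identification with finitely many scales

### 4.1 Three scales are enough

#### 4.1.1 Identification

We call *shifted logarithms* the scales $\ell_c(d)=\log(c+d)$ with $c+\min I>0$, together with $\ell_\infty(d)=d$. For switchers, let
$$p=\frac1{\Delta D},\qquad q=\frac{D_1}{\Delta D},$$
and let $p=q=0$ for stayers. Let $T_\infty=p$, and $T_c=q+cp$ for finite $c$. For switchers,
$$T_c=\frac{c+D_1}{\Delta D}=\frac{1}{\exp(\Delta\ell_c)-1}.\tag{5}$$
Thus first-differences are random in $\ell_c$ if and only if $T_c$, a linear projection of $(p,q)$, is independent of $\xi$. By (1), switchers' outcome equation is linear in the same two variables:
$$\frac{\Delta Y}{\Delta D}=S_2+U\,p+(S_2-S_1)\,q.\tag{6}$$
Let $W=p^2$. This weight is $1/(\Delta D)^2$ for switchers and $0$ for stayers.

**Theorem 3.** *Suppose that Assumption 2 holds, that first-differences are random in three distinct shifted logarithms, that $E(W)<\infty$, and that switchers' paths are not concentrated on a line. Then*
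$$\big(E(U),E(S_1),E(S_2)\big)'=E\big(W\,r(D)r(D)'\big)^{-1}E\big(W\,r(D)\,\Delta Y\big).$$

**Proof**

We have $p\,r(D)=(p,-q,M+q)'$. Each entry of $W\,r(D)r(D)'$ is therefore a linear combination of $M$, $p$, $q$, $p^2$, $pq$ and $q^2$.

Let $c_1,c_2,c_3$ index the three scales. The linear forms $T_{c_j}$ are pairwise non-proportional. Hence they span $p$ and $q$, and by a Vandermonde determinant their squares span $p^2$, $pq$ and $q^2$. Each entry is thus a linear combination of $M$, the $T_{c_j}$ and the $T_{c_j}^2$.

Those variables are integrable, because $|q|\le|p|\max I$. Each is a function of a single $\Delta\ell_{c_j}$, so each is independent of $\xi$. Then
$$E\big(W\,r(D)\Delta Y\big)=E\big(W\,r(D)r(D)'\xi\big)=E\big(W\,r(D)r(D)'\big)E(\xi).$$
The first equality uses (1), and the second applies independence term by term. The matrix is invertible because switchers' paths are not concentrated on a line. **QED.**

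Although the regression is weighted and omits stayers, it identifies unweighted average effects in the whole population. By Theorem 2, its independence assumption is strictly weaker than (3). If the treatment can be zero, one can use levels and two positive values of $c$.

The argument extends to potential outcomes that are polynomials of degree $n$ with random coefficients. After division by $(\Delta D)^n$, the regressors $1$, $D_1^i$ and $D_2^i$, for $i\le n$, are polynomials of degree at most $n$ in $(p,q)$. Powers of $2n+1$ distinct projections span all polynomials of degree at most $2n$. So $2n+1$ shifted logarithms identify all the mean coefficients with weights $W^n$, provided the weighted second-moment matrix is finite and invertible.

**Remark 1.** *If first-differences are random in $\ell_c$ for a set of $c$ with an accumulation point in $(0,\infty)$, then (3) holds, even if the nonnegative treatment is unbounded. This case does not require Lemma 1.*

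**Proof**

For $B\in\sigma(\xi)$ and $t>0$, the function
$$c\mapsto E\big[(1_B-P(B))\,1\{\Delta D>0\}\,e^{-t(q+cp)}\big]$$
is holomorphic on $\{\operatorname{Re}c>0\}$. By (5) it vanishes on a set with an accumulation point, so it vanishes identically. By uniqueness of Laplace transforms, $E[(1_B-P(B))1\{\Delta D>0,(p,q)\in A\}]=0$ for all Borel sets $A$. The same argument applies to $(-p,-q)$ on $\{\Delta D<0\}$. Finally, $(p,q)$ determines a switcher's path. **QED.**

#### 4.1.2 Estimation

One drops the stayers and regresses $\Delta Y/\Delta D$ on an intercept, $1/\Delta D$ and $D_1/\Delta D$, as in (6). The intercept estimates $E(S_2)$, and the last coefficient estimates $E(S_2-S_1)$.

If $E(W^2)<\infty$ and $E|\xi|^2<\infty$, this estimator is $\sqrt G$-asymptotically normal with the usual sandwich variance. Indeed, its score $W\,r(D)r(D)'(\xi-E(\xi))$ has mean zero. It is bounded by a constant times $T_{c_1}^2|\xi-E(\xi)|$, which is square-integrable by independence.

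Those conditions on $W$ suit treatments that move in lumps, such as tax rates. Some such condition is needed. Theorem 5 in the Appendix shows that in continuous designs with a positive density near the diagonal, no finite set of shifted logarithms permits estimation at the $\sqrt G$ rate. We do not settle whether the average effects are identified in those designs. Other scales avoid the problem altogether.

**Remark 2.** *Suppose that Assumption 2 holds, and that first-differences are random in $d$, $(1+d)^2$, $e^d$ and $-e^{-d}$. If switchers' paths are not concentrated on a line, the unweighted regression of $\Delta Y$ on $r(D)$ among switchers identifies $E(\xi)$.*

**Proof**

As $M$ is a function of each first-difference, conditioning on $M=1$ preserves the four independence conditions and the distribution of $\xi$. We condition on that event. It is enough to show that every quadratic polynomial in $\Delta D$ and $m=(D_1+D_2)/2$ is uncorrelated with $\xi$. This is clear for $\Delta D$, $(\Delta D)^2$ and $m\Delta D=\Delta[(1+D)^2]/2-\Delta D$.

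Let $s=\log|2\sinh(\Delta D/2)|$. Then $s$, $s+m=\log|\Delta e^{D}|$ and $s-m=\log|\Delta e^{-D}|$ are each independent of $\xi$. Take $F\in C_c^\infty(\mathbb R)$ with $F(t)=t$ near $0$, and let $F_n(t)=nF(t/n)$. As $n\to\infty$,
$$F_n(s+m)-F_n(s)\to m,\qquad F_n(s+m)^2+F_n(s-m)^2-2F_n(s)^2\to2m^2.$$
Both sequences are uniformly bounded, because $m$, $F_n'$ and $(F_n^2)''$ are. By dominated convergence, $m$ and $m^2$ are uncorrelated with $\xi$. **QED.**

### 4.2 Two scales are not enough

Our negative results rely on the following construction. Fix a design and scales $\varphi_1,\dots,\varphi_K$. Let $f$ be the joint density of three independent centered logistic variables with scale parameter $\tau$, so that $|\partial_if|\le f/\tau$. Let $v:I^2\to\mathbb R^3$ be measurable, with $\sum_i|v_i|\le\tau$. Let $P_v$ be the data-generating process (DGP) satisfying Assumption 2 in which $Y_1(0)=-S_1D_1$, and $\xi$ has density $f-v(D)'\nabla f$ given $D$.

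**Lemma 2.** *Suppose that $E(v(D)|\Delta\varphi_j)$ is constant for each $j$. Under $P_v$, first-differences are random in each $\varphi_j$, $E(\xi|D)=v(D)$, and $E(|\xi|^2|D)=\pi^2\tau^2$. The chi-square divergence of the distribution of one observation under $P_v$ from that under $P_0$ is at most $E[(v(D)'r(D))^2]/\tau^2$.*

**Proof**

The conditional density is nonnegative and integrates to one. Given $\Delta\varphi_j$, the density of $\xi$ is $f-E(v(D))'\nabla f$, so (2) holds. The two conditional moments follow from integration by parts.

As $Y_1=0$, an observation reduces to $(D,\Delta Y)$. Let $f_d$ be the density of $r(d)'\xi$ under $P_0$. It is the convolution of the logistic density of $U$ with another distribution, so $|f_d'|\le f_d/\tau$. For $F\in C_c^\infty(\mathbb R)$,
$$-\int F(r(d)'z)\,v(d)'\nabla f(z)\,dz=v(d)'r(d)\int F'f_d=-v(d)'r(d)\int Ff_d'.$$
Under $P_v$, the density of $\Delta Y$ given $D=d$ is thus $f_d-v(d)'r(d)f_d'$. The bound follows. **QED.**

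**Theorem 4.** *For any two scales $\varphi_1$ and $\varphi_2$, there is a design that has a density, has $|\Delta D|$ bounded away from zero, and has the following property. Any two points of $\mathbb R^2$ are the values of $(E(S_1),E(S_2))$ in two DGPs with that design that satisfy Assumption 2, have random first-differences in $\varphi_1$ and in $\varphi_2$, and generate the same distribution of the data.*

**Proof**

If $\varphi_2'/\varphi_1'$ is constant on $I$, the two scales impose the same restriction, and replacing $\varphi_2$ by another scale only strengthens the claim. So assume that this ratio is not constant. Then $b=(b_1,b_2)$, with $b_j(x)=\varphi_j(x_2)-\varphi_j(x_1)$, has a nonsingular Jacobian $J$ at some interior point $x^0$ of $I^2$ off the diagonal.

Let $Z=(Z_1,Z_2)$ be uniform on $[-1,1]^2$. For small $\eta>0$, use the local inverse of $b$ to define the design
$$D=b^{-1}\big(b(x^0)+\eta Z\big).$$
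Conditioning on $\Delta\varphi_j$ is the same as conditioning on $Z_j$. By Taylor's formula, $\tilde Z=J(D-x^0)/\eta$ satisfies $|\tilde Z-Z|\le C\eta$ for a constant $C$.

Fix $\delta\in\mathbb R^2$. For bounded mean-zero functions $\alpha_1$ and $\alpha_2$ on $[-1,1]$, let
$$\tilde v_1=\delta_1+3Z_1\alpha_2(Z_2),\qquad\tilde v_2=\delta_2+3Z_2\alpha_1(Z_1),\qquad\tilde v_0=-\tilde v_1\tilde Z_1-\tilde v_2\tilde Z_2.$$
Then $E(\tilde v_i|Z_j)=\delta_i$ for $i,j\in\{1,2\}$.

For a bounded variable $R$, let $\Pi R=(E(R|Z_j)-E(R))_{j=1,2}$. Both $E(\tilde v_0|Z_1)$ and $E(\tilde v_0|Z_2)$ are constant if and only if
$$\Pi\big[3Z_1\tilde Z_1\alpha_2(Z_2)+3Z_2\tilde Z_2\alpha_1(Z_1)\big]=-\Pi\big[\delta'\tilde Z\big].\tag{7}$$
The left-hand side defines a linear operator on the Banach space of pairs $(\alpha_1,\alpha_2)$, with the supremum norm. If $\tilde Z$ is replaced by $Z$, that operator is the identity, because $E(3Z_j^2)=1$. It is therefore within $O(\eta)$ of the identity. Fix $\eta$ small enough that it is invertible. Then (7) has a solution for every $\delta$.

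Write $(1,\tilde Z_1,\tilde Z_2)'=A\,r(D)$ for an invertible matrix $A$, and let $v=A'(\tilde v_0,\tilde v_1,\tilde v_2)'$. This is a bounded function of $D$, each $E(v(D)|\Delta\varphi_j)$ is constant, and $v(D)'r(D)=0$. Take $\tau$ large enough. By Lemma 2, $P_v$ and $P_0$ have random first-differences in both scales and generate the same distribution of the data.

Under $P_0$, the average effects are zero. Under $P_v$, $(-E(S_1),E(S_2))'=J'\delta/\eta$, which can be any point of $\mathbb R^2$. Adding the same constant vector to $\xi$ in both DGPs, while keeping $Y_1(0)=-S_1D_1$, yields any two prescribed points. **QED.**

The design in Theorem 4 meets the moment and rank conditions of Theorem 3. Three is thus the smallest number of scales that identifies the average effects in all designs meeting those conditions. The difficulty is also not confined to one design. By Theorem 5, two scales ordered by concavity permit $\sqrt G$ estimation of at most one combination of $E(S_1)$ and $E(S_2)$, in every design satisfying Assumption 4 below.

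## 5 Numerical example

There are two equally frequent types. Each type follows one of three paths, with equal probabilities.

| Type | $(D_1,D_2)$ | $\Delta D$ | $D_2/D_1$ | $(1+D_2)/(1+D_1)$ |
|---|---|---|---|---|
| A | $(2,\ 3)$ | $1$ | $3/2$ | $4/3$ |
| A | $(3/2,\ 2)$ | $1/2$ | $4/3$ | $6/5$ |
| A | $(1/3,\ 2/3)$ | $1/3$ | $2$ | $5/4$ |
| B | $(3,\ 4)$ | $1$ | $4/3$ | $5/4$ |
| B | $(1/2,\ 1)$ | $1/2$ | $2$ | $4/3$ |
| B | $(2/3,\ 1)$ | $1/3$ | $3/2$ | $6/5$ |

Let $U=0$ and $S_2=1$ for all units. Let $S_1=3$ for type A and $S_1=1$ for type B. Each of the last three columns has the same distribution in the two types. First-differences are thus random in $d$, $\log d$ and $\log(1+d)$, although a unit's path reveals its type.

The FD coefficient is $-15/13\approx-1.15$. Controlling linearly for $D_1$, the coefficient on $\Delta D$ is $-714/247\approx-2.89$. The same regression weighted by $1/(\Delta D)^2$ has coefficients $1$ on $\Delta D$ and $-1$ on $D_1$, which are $E(S_2)$ and $E(S_2-S_1)$.

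## 6 Conclusion

Within the usual families of scales, random assignment of first-differences either holds only in isolated scales or amounts to random assignment of switchers' paths. With linear effects and lumpy treatment changes, three scales can identify each period's average effect, and two are not enough.

## Appendix: Estimation at the $\sqrt G$ rate in a given design

Fix a design, scales $\varphi_1,\dots,\varphi_K$, and $\sigma>0$. Let $\mathcal P$ be the set of DGPs with that design that satisfy Assumption 2, have random first-differences in each $\varphi_j$, and have $E(|\xi|^2|D)\le\sigma^2$. We call $a'E(\xi)$ *$\sqrt G$-estimable* if some estimators $\hat t_G$, which may depend on the design, satisfy
$$\lim_{C\to\infty}\limsup_{G\to\infty}\sup_{P\in\mathcal P}P\big(\sqrt G\,|\hat t_G-a'E_P(\xi)|>C\big)=0.$$

Call a function $w$ *balanced* if it is bounded and $E(w(D)|\Delta\varphi_j)=0$ for every $j$. Omitting the argument $D$, let
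$$\mathcal H=\{h:\ E(h^2)<\infty,\ E(h\,w\,r)=0\text{ for every balanced }w\}.$$
The next lemma is analogous to the condition of Severini and Tripathi (2012) for instrumental regression. Its proof uses Le Cam's two-point method.

**Lemma 3.** *$a'E(\xi)$ is $\sqrt G$-estimable if and only if $a=E(h\,r)$ for some $h\in\mathcal H$.*

**Proof**

Suppose that $a=E(h\,r)$ with $h\in\mathcal H$. In $\mathcal P$, the coordinates of $E(\xi|D)-E(\xi)$ are balanced, so $E(h\,\Delta Y)=a'E(\xi)$. The variance of $h\,\Delta Y$ is bounded uniformly over $\mathcal P$, so its sample mean is a suitable estimator.

Conversely, suppose that $a$ is not in the subspace $\{E(h\,r):h\in\mathcal H\}$. Choose $\delta\in\mathbb R^3$ orthogonal to that subspace, with $a'\delta=1$. Then $\delta'r$ is orthogonal to $\mathcal H$ in $L^2$. Now $\mathcal H$ is the orthogonal complement of the linear space of functions $w'r$, where $w$ has three balanced coordinates. So for any $\varepsilon>0$, there is such a $w$ with $E[((\delta-w)'r)^2]\le\varepsilon^2$.

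Let $\tau=\sigma/\pi$, $t=\tau/(\varepsilon\sqrt G)$, and $v=t(\delta-w)$. For large $G$, Lemma 2 shows that $P_0$ and $P_v$ belong to $\mathcal P$, and that their values of $a'E(\xi)$ differ by $t$. The chi-square divergence between their samples of size $G$ is at most $(1+1/G)^G-1\le e-1$. The total variation distance is thus at most $\sqrt{e-1}/2<2/3$.

Under one of the two DGPs, any estimator therefore errs by at least $t/2=\tau/(2\varepsilon\sqrt G)$ with probability at least $1/6$. As $\varepsilon$ is arbitrary, $a'E(\xi)$ is not $\sqrt G$-estimable. **QED.**

**Assumption 4.** *Given $M=1$, $D$ has a density that is positive and continuous on an open set $\Omega$, and zero elsewhere. Each of $\Omega^+=\Omega\cap\{d_2>d_1\}$ and $\Omega^-=\Omega\cap\{d_2<d_1\}$ is connected or empty. If there are stayers, their treatment is not almost surely constant.*

Let $\mathcal A$ be the linear space of $(a_1,a_2)$ such that $a_1E(S_1)+a_2E(S_2)$ is $\sqrt G$-estimable.

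**Theorem 5.** *Suppose that Assumption 4 holds.*

1. *If $K=2$ and $\varphi_2'/\varphi_1'$ is strictly monotone on $I$, then $\dim\mathcal A\le1$. If moreover $\Omega^+$ or $\Omega^-$ is empty, then $\mathcal A=\{0\}$.*
2. *If the scales are distinct shifted logarithms and $\Omega$ meets the diagonal, then $\mathcal A=\{0\}$, whatever $K$.*

**Proof**

Let $h\in\mathcal H$. Every bounded mean-zero function supported on the diagonal is balanced. Hence $h$ and $hD_1$ are constant among stayers, so $h=0$ among stayers.

Next, take a measure with a smooth density compactly supported in $\Omega^+$ or $\Omega^-$, whose image by each $b_j(x)=\varphi_j(x_2)-\varphi_j(x_1)$ is zero. Its density with respect to the design is balanced, so $h\,r$ integrates to zero against it. We use this fact in both cases.

*Point 1.* Off the diagonal, $y=(b_1,b_2)$ has a nonsingular Jacobian, so it is a local coordinate system. Let $x(y)$ be its local inverse, and let derivatives be taken in $y$. For any test function $\psi$ supported in a coordinate patch, the measure $\partial_1\partial_2\psi\,dy$ has zero image by $y_1$ and by $y_2$. Hence $\partial_1\partial_2(h\,r)=0$ in the sense of distributions. The first coordinate gives $\partial_1\partial_2h=0$, and the other two then give
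$$\partial_1h\,\partial_2x+\partial_2h\,\partial_1x+h\,\partial_1\partial_2x=0.$$

The vectors $\partial_1x$ and $\partial_2x$ are linearly independent, so $\nabla h=h\Lambda$ for a smooth vector field $\Lambda$. As $h$ is locally square-integrable, iterating this identity shows that $h$ has a smooth version. Along segments, that version solves a homogeneous linear differential equation, so its zero set is open as well as closed. On each of $\Omega^+$ and $\Omega^-$, $h$ is therefore identically zero or of constant sign.

It follows that the linear map $h\mapsto(E(h1_{\Omega^+}),E(h1_{\Omega^-}))$ is injective on $\mathcal H$. By Lemma 3, $\mathcal A$ is a linear image of $\{h\in\mathcal H:E(h)=0\}$. On that space, the two expectations sum to zero. It thus has dimension at most one, and dimension zero if $\Omega^+$ or $\Omega^-$ is empty.

*Point 2.* On $\Omega^+$, use the coordinates $(p,q)$. For each of the $K$ scales, take the constant directional derivative along the level lines of its $T_c$. Let $L=L(\partial_p,\partial_q)$ be the product of those derivatives. For any test function $\psi$, the measure $L\psi\,dp\,dq$ has zero image by each $T_c$. Hence $L(h\,r)=0$.

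Let $H=h/p$, so that $h\,r=H\,(p,-q,1+q)'$. Then $LH=L(pH)=L(qH)=0$. By Leibniz's rule, $L^{(1)}H=L^{(2)}H=0$, where $L^{(1)}$ and $L^{(2)}$ are the partial derivatives of the homogeneous polynomial $L$.

Since $L$ has no repeated linear factor, $L^{(1)}$ and $L^{(2)}$ have no common zero in $\mathbb C^2\setminus\{0\}$. By Hilbert's Nullstellensatz, the ideal they generate contains all monomials of large enough degree. All derivatives of $H$ of large enough order thus vanish. As $\Omega^+$ is connected, $H$ is a polynomial there.

For fixed $d_1$, $h=p\,H(p,d_1p)$ is then a polynomial in $1/(d_2-d_1)$ without a constant term. Near a point of $\Omega$ on the diagonal, the density of $D$ is bounded away from zero. By Fubini's theorem, for almost every $d_1$ in some interval, that polynomial is square-integrable in $d_2$ as $d_2\downarrow d_1$. It must then be zero. So $H$ vanishes on a set of positive measure, and $H=0$.

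The same argument applies on $\Omega^-$. Hence $\mathcal H=\{0\}$, and the result follows from Lemma 3. **QED.**
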